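# Minimax Local Convergence Rates of Stochastic First-Order Methods under Local α-PŁ and Smoothness of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Masiha, Salehkaleybar, He, Kiyavash and Thiran obtained the oracle complexity $\Theta(\varepsilon^{-2/\alpha})$ under a local $\alpha$-Polyak–Łojasiewicz ($\alpha$-PŁ) condition, for Lipschitz gradients and mean-square Lipschitz noise. We determine the dimension-free complexity for every smoothness order $\beta\ge1$ of the gradient and every mean-square Hölder exponent $\nu\in[0,1]$ of the noise. The bounds match up to constants, jointly in the accuracy and the confidence, except for a logarithmic gap at $(\alpha,\nu)=(1,1/2)$.

The exponent $2/\alpha$ is the minimax exponent exactly when $2\nu+(\alpha-1)\beta\ge1$ and $\alpha\le1+1/\min\{\beta,3\}$. For smooth objectives the complexity jumps at $\alpha=4/3$. Above this value it is $\Theta(\varepsilon^{-1})$. At or below it, $\Omega(\varepsilon^{-2/\alpha})$ queries are needed even when the objective is a quartic polynomial on the neighborhood. The upper bounds come with a stay-in-neighborhood guarantee, and their dependence on $\varepsilon$ can be attained without knowing $\alpha$.

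## 1 Introduction

Near a connected set $\mathcal M$ of local minimizers with value $F_\star$, many nonconvex objectives satisfy $F-F_\star\le\tau\|\nabla F\|^\alpha$ for some $\alpha\in[1,2]$. Masiha et al. [1] identify $\varepsilon^{-2/\alpha}$ as the optimal number of stochastic gradients in this regime. Their upper bound needs a regular oracle, and their lower bound uses objectives of limited smoothness. This leaves a question:

> *For which regularity of the objective and of the noise is $\varepsilon^{-2/\alpha}$ the optimal local rate, and what replaces it elsewhere?*

**Setting.** The gradient is Hölder smooth of order $\beta$, so $\beta=1$ means a Lipschitz gradient and $\beta=2$ a Lipschitz Hessian. The noise has bounded variance and is $\nu$-Hölder in mean square. The model of [1] is $(\beta,\nu)=(1,1)$, and $\nu=0$ is bounded variance alone. The goal is accuracy $\varepsilon$ with probability $1-\delta$.

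**Motivation.** Analytic losses are the main source of $\alpha$-PŁ inequalities, and they are smooth of every order. Noise, on the other hand, is often not Lipschitz. In absolute-loss regression with a smooth Lipschitz model and a bounded response density, the sign of a residual differs at $x$ and $y$ with probability $O(\|x-y\|)$. This gives $\nu=1/2$.

**Contributions.** Let $\alpha_\star=1+1/\min\{\beta,3\}$. For $(\alpha,\nu)\ne(1,1/2)$ we prove the following minimax rates.

| Regime | Oracle complexity |
|---|---|
| $\alpha>\alpha_\star$ | $\Theta(\varepsilon^{-1}\log\frac1\delta)$ |
| $\alpha\le\alpha_\star$ and $2\nu+(\alpha-1)\beta\ge1$ | $\Theta(\varepsilon^{-2/\alpha}\log\frac1\delta)$ |
| $2\nu+(\alpha-1)\beta<1$ | $\Theta\big(\varepsilon^{-2/\alpha}\log\frac1\delta+\varepsilon^{1-(3+(1-2\nu)/\beta)/\alpha}\big)$ |

The table contains the exponent $2/\alpha$ of [1] at $(\beta,\nu)=(1,1)$, and the exponent $(4-\alpha)/\alpha$ of Masiha, Kiyavash and Thiran [2] at $(1,0)$. It rests on three results.

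1. *Self-improvement.* For $\alpha>\alpha_\star$, local $\alpha$-PŁ implies local $2$-PŁ with a dimension-free constant, even for non-isolated minimizers.
2. *Saturation at $4/3$.* A quartic instance shows that no amount of smoothness improves on $\varepsilon^{-2/\alpha}$ when $\alpha\le4/3$.
3. *Exchange of regularity.* Smoothness of the objective substitutes for smoothness of the noise, with the sharp boundary $2\nu+(\alpha-1)\beta=1$.

We also remove the dependence of the schedules on $\alpha$, which [1] lists as a limitation.

**Organization.** Section 2 states the assumptions and the self-improvement theorem. Section 3 gives the lower and upper bounds, and Section 4 treats unknown $\alpha$. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Preliminaries

Fix $\alpha\in[1,2]$, $\beta\ge1$, $\nu\in[0,1]$ and positive constants $R,L,H,\sigma,\tilde L,\tau,\Delta$. Put $p=\lceil\beta\rceil$. The constants $c,C$ and those hidden in $O,\lesssim,\asymp$ may depend on these parameters. They never depend on $\varepsilon$, $\delta$ or the dimension $d$. Derivative tensors carry the operator norm.

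### 2.1 Geometric notation and assumptions

Let $\mathcal M\subset\mathbb R^d$ be a compact connected set of local minimizers of $F$ with common value $F_\star$. Write $\operatorname{dist}(x)$ for the distance to $\mathcal M$, and set
$$\mathbb B(r)=\{x:\operatorname{dist}(x)\le r\},\qquad \mathcal U=\mathbb B(R/2),\qquad \mathcal R=\mathbb B(3R/4)\setminus\mathcal U .$$

**Assumption 1 (Local $\alpha$-PŁ).** On $\mathbb B(R)\setminus\mathcal M$ we have $0<F-F_\star\le\tau\|\nabla F\|^\alpha$.

**Assumption 2 (Local smoothness of order $\beta$).** $F$ is $C^p$ near $\mathbb B(R)$, and for $x,y\in\mathbb B(R)$,
$$\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|,\qquad \|D^pF(x)-D^pF(y)\|\le H\|x-y\|^{\beta+1-p}.$$

**Assumption 3 (Initialization).** $x_0\in\mathcal U$, $F(x_0)-F_\star\le\Delta$, and $F-F_\star\ge2\Delta$ on $\mathcal R$.

The hypotheses of the upper bound in [1] imply these with $\beta=1$ and with $2\Delta$ equal to their barrier level $s$.

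Let $v$ be a unit vector and suppose the segment from $x$ to $x+sv$ lies in $\mathbb B(R)$. The Taylor polynomial $\mathcal T$ of degree $p-1$ of $s\mapsto\nabla F(x+sv)$ then satisfies
$$\|\nabla F(x+sv)-\mathcal T(s)\|\le H|s|^\beta. \tag{1}$$

### 2.2 The effective exponent

**Theorem 2.1.** *Under Assumptions 1 and 2 with $\alpha>\alpha_\star$, there is $\tau_2$ depending only on $\alpha,\beta,\tau,L,H,R$ such that $F-F_\star\le\tau_2\|\nabla F\|^2$ on $\mathcal U$.*

The proof is in Appendix B. Accordingly, we define
$$(\bar\alpha,\bar\tau)=\begin{cases}(\alpha,\tau),&\alpha\le\alpha_\star,\\ (2,\tau_2),&\alpha>\alpha_\star,\end{cases}\qquad\qquad \gamma=\frac{3+(1-2\nu)_+/\beta}{\bar\alpha}-1 .$$
Note that $\gamma>2/\bar\alpha$ if and only if $2\nu+(\alpha-1)\beta<1$, and in that case $\bar\alpha=\alpha$.

## 3 Upper and lower bounds on the local convergence rate

### 3.1 Problem setting

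**Oracle.** In each round the algorithm chooses finitely many points. It receives $\mathbf g(x,Z)=\nabla F(x)+\xi(x,Z)$ at each of them, for one fresh seed $Z$. For $x,y\in\mathbb B(R)$ we assume
$$\mathbb E\,\xi(x,Z)=0,\qquad \mathbb E\|\xi(x,Z)\|^2\le\sigma^2,\qquad \mathbb E\|\xi(x,Z)-\xi(y,Z)\|^2\le\tilde L^2\|x-y\|^{2\nu}. \tag{2}$$
For $\nu=0$ and $\tilde L=2\sigma$, the last condition follows from the second. The oracles in our lower bounds satisfy (2) on all of $\mathbb R^d$.

**Complexity.** Algorithms may be randomized and may query anywhere. Each evaluation of $\mathbf g$ counts as one query. Let $N(\varepsilon,\delta)$ be the least $n$ for which some algorithm with at most $n$ queries achieves
$$\mathbb P\big(\hat x\in\mathcal U,\ F(\hat x)-F_\star\le\varepsilon\big)\ge1-\delta$$
in every dimension, on every instance satisfying Assumptions 1–3 and (2). Throughout, $\delta\le1/8$ and $\varepsilon\le\min\{\Delta,1/2\}$.

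### 3.2 Complexity lower bound

**Theorem 3.1.** *There are $\tau_0,\Delta_0>0$, depending only on $\alpha,\beta,L,H,R$, with the following property. If $\tau\ge\tau_0$ and $\Delta\le\Delta_0$, then for all $\varepsilon$ below a threshold independent of $\delta$,*
$$N(\varepsilon,\delta)\gtrsim\varepsilon^{-2/\bar\alpha}\log(1/\delta)+\varepsilon^{-\gamma}.$$
*For $\alpha\le4/3$, the first term is forced by objectives that are quartic polynomials on $\mathbb B(R)$ and have $\mathcal M$ a single point.*

Some compatibility between the constants is needed. For example, the class is empty if $\Delta>LR^2$.

*Sketch of proof.* For $\alpha>4/3$, the first term comes from testing between two linear tilts of one function. For $\alpha\le4/3$ we use a multiple of
$$\tfrac14\|x\|^4-\tfrac a3\langle u,x\rangle^3-a^{4/\alpha}\langle u,x\rangle,\qquad a^4\asymp\varepsilon,$$
with a random unit vector $u$. Its Hessian vanishes at the origin, which lets Lipschitz noise hide $u$ for about $\varepsilon^{-2/\alpha}$ rounds. The second term comes from a chain of hidden directions. Appendix C gives the full proof.

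### 3.3 Complexity upper bound

The method is a normalized, clipped SARAH scheme. It corrects its estimate at dyadic distances along the trajectory. Between corrections, it obtains gradient increments by polynomial interpolation.

Let $B=1+\sigma^2+L^2R^2$ and $\omega(r)=\tilde Lr^\nu+Lr$. Let $\operatorname{clip}_\lambda$ be the projection onto the ball of radius $\lambda$ about $0$. Let $\mathcal L_0,\dots,\mathcal L_p$ be the Lagrange basis for the nodes $0,1/p,\dots,1$. Since $\mathcal L_k(0)=0$ for $k\ge1$, there is $A_p\ge1$ with $\sum_{k\ge1}|\mathcal L_k(s)|\le A_ps$ on $[0,1]$.

**Algorithm 1: Epoch with start $x_0$, accuracy $\lambda$ and length $\ell$.**

Let $h=\min\{R/4,(\lambda/(2A_pH))^{1/\beta}\}$, and let $J\ge0$ be the least integer with $r:=2^{-J}\ell\le h$. Set
$$Q=\sum_{j=0}^J2^{-j/2}\omega(2^jr),\quad n_*=\Big\lceil\frac B{\lambda^2}\Big\rceil,\quad n_j=\Big\lceil\frac{2^{j/2}\omega(2^jr)Q}{\lambda^2}\Big\rceil,\quad b=\Big\lceil\frac{A_p^2\omega(r)^2}{\lambda^2}\Big\rceil,\quad\eta=\frac rb .$$
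For $t=0,\dots,2^Jb-1$, form $v_t$ with fresh seeds by one of three rules.

1. If $t=0$, set $v_0=\sum_{a=1}^{n_*}\operatorname{clip}_\lambda\big(\mathbf g(x_0,Z_a)/n_*\big)$.
2. If $t$ is an odd multiple of $2^jb$ for some $j\ge0$, put $t'=t-2^jb$ and set
$$v_t=v_{t'}+\sum_{a=1}^{n_j}\operatorname{clip}_\lambda\Big(\frac{\mathbf g(x_t,Z_a)-\mathbf g(x_{t'},Z_a)}{n_j}\Big).$$
3. If $b$ does not divide $t$, set
$$v_t=v_{t-1}+\operatorname{clip}_\lambda\Big(\sum_{k=1}^p\mathcal L_k(1/b)\big[\mathbf g(x_{t-1}-\tfrac{kr}pu_{t-1},Z)-\mathbf g(x_{t-1},Z)\big]\Big).$$

Then put $u_t=v_t/\|v_t\|$ (any unit vector if $v_t=0$) and $x_{t+1}=x_t-\eta u_t$. Return the last iterate.

**Theorem 3.2.** *Let Assumptions 1–3 and (2) hold. Set $K=\lceil\log_2(2\Delta/\varepsilon)\rceil$ and*
$$D_k=2^{-k}\Delta,\qquad\lambda_k=\frac1{100}\Big(\frac{D_k}{4\bar\tau}\Big)^{1/\bar\alpha},\qquad m_k=\lceil\log(1/\delta)\rceil+K-k,\qquad P_k=\frac{D_k}{80\lambda_k}.$$
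*For $k=0,\dots,K-1$, run $m_k$ epochs of accuracy $\lambda_k$ and length $P_k/m_k$, each starting where the previous one ended. Let $\hat x$ be the last iterate, and let $\mathcal E$ be the event that all iterates lie in $\mathcal U$. Then:*

- *With probability at least $1-\delta$, $\mathcal E$ holds and $F(\hat x)-F_\star\le\varepsilon$.*
- *$\mathbb E[F(\hat x)-F_\star\mid\mathcal E]\le\varepsilon$.*
- *The number of queries is $O(\varepsilon^{-2/\bar\alpha}\log(1/\delta)+\varepsilon^{-\gamma})$. If $(\alpha,\nu)=(1,1/2)$, the term $\varepsilon^{-\gamma}$ carries an extra factor $\log^2(1/\varepsilon)$.*

*Sketch of proof.* Each $v_t$ has a subexponential error of size $\lambda$. Normalized descent depends only on the average error, so no union bound over steps is needed. Stage $k$ halves the bound on the gap while keeping it below the barrier. Appendix D gives the full proof.

**Remark 1.** For $\nu=0$ and $\tilde L=2\sigma$, the proof also works with an independent seed for every evaluation. If $F$ is $C^\infty$ and $\alpha>1$, we may take $\beta=\max\{3,1/(\alpha-1)\}$. Bounded variance alone then gives $O(\varepsilon^{-2/\alpha}\log(1/\delta))$ for $\alpha\le4/3$, and $O(\varepsilon^{-1}\log(1/\delta))$ for $\alpha>4/3$.

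## 4 Upper bound when α is unknown

**Theorem 4.1.** *There is an algorithm that takes a budget $n$, a confidence $\delta$ and the parameters other than $\alpha,\tau$, makes at most $n$ queries, and has the following property. Under Assumptions 1–3 and (2), for every $\varepsilon$ with*
$$n\ge C\big(\varepsilon^{-2/\bar\alpha}\log^2(1/\delta)+\varepsilon^{-\gamma}\big),$$
*with probability at least $1-\delta$ all iterates lie in $\mathcal U$ and $F(\hat x)-F_\star\le\varepsilon$. The same extra factor as in Theorem 3.2 applies at $(\alpha,\nu)=(1,1/2)$.*

The algorithm halves $\lambda$ whenever the average of $\|v_t\|$ is small. It is specified and analyzed in Appendix E.

**Limitations and future work.** The bounds are sharp in $\varepsilon$ and $\delta$; we make no such claim for the other constants. We do not close the logarithmic gap at $(\alpha,\nu)=(1,1/2)$, and Theorem 4.1 loses a factor $\log(1/\delta)$. The quartic and chain instances use a dimension that grows with the budget, so rates in fixed dimension may be better.

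## Appendix A Related work

**The PŁ property.** For $C^2$ functions, Rebjock and Boumal [6] show that local $2$-PŁ, quadratic growth and the Morse–Bott property are equivalent. Step 1 of Appendix B is the standard passage from a Łojasiewicz inequality to growth, also found there. For a single analytic function, a gap in the possible exponents can be read off the splitting lemma; compare Feehan [7]. Theorem 2.1 needs only finite smoothness and gives a constant that is uniform over the class, as a minimax bound requires.

**Complexity lower bounds.** The closest results are those of [1] and [2], both for $\beta=1$. Our chain follows the zero-chain method of [8], with the Bernoulli masking and random rotation of [9]. The quartic instance uses the same masking. Chains satisfying PŁ inequalities appear in [10] and [2].

**Complexity upper bounds.** Fatkhullin et al. [3] prove $O(\varepsilon^{1-4/\alpha})$ for SGD, and $O(\varepsilon^{-2/\alpha})$ under mean-square smoothness. With a Lipschitz Hessian and a stochastic Hessian oracle, [4] obtains $O(\varepsilon^{1-7/(2\alpha)})$ for $\alpha<3/2$ and $\tilde O(\varepsilon^{-2/\alpha})$ otherwise. A gradient-only $\tilde O(\varepsilon^{-5/2})$ bound for policy optimization, corresponding to $(\alpha,\beta,\nu)=(1,2,0)$, is in [5].

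Algorithm 1 builds on several known devices:

- the SARAH recursion [11], with nested or tree-structured reference points [12, 13];
- the sample allocation of multilevel Monte Carlo [14];
- extrapolated queries, used to find stationary points in [15] and, at every order, in [16];
- clipping combined with normalized steps [17].

The barrier argument follows [1]. The test in Appendix E resembles the block test of [19], and its final validation follows [20].

## Appendix B Proof of Theorem 2.1

Put $q=\alpha/(\alpha-1)$ and $\beta_0=\min\{\beta,3\}$. The hypothesis gives $\beta_0>1$ and $\theta:=(\beta_0+1)/q-1>0$.

**Step 1: growth.** On $\mathbb B(R)\setminus\mathcal M$, the function $\Psi=(F-F_\star)^{1/q}$ satisfies $\|\nabla\Psi\|\ge\tau^{-1/\alpha}/q=:2c_0$. For $x\in\mathcal U\setminus\mathcal M$, minimize $\Psi(z)+c_0\|z-x\|$ over $\|z-x\|\le\operatorname{dist}(x)$. An interior minimizer would lie outside $\mathcal M$ and have $\|\nabla\Psi\|\le c_0$, which is impossible. So the minimum is attained on the boundary, and
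$$F(x)-F_\star\ge(c_0\operatorname{dist}(x))^q\qquad(x\in\mathcal U). \tag{3}$$

**Step 2: expansion along lines.** For $y\in\mathcal M$ and a unit vector $v$, let $\phi(s)=F(y+sv)-F_\star\ge0$ on $[-R,R]$. Then $\phi(0)=\phi'(0)=0$ and $|\phi'|\le LR$. By (1), the Taylor polynomial of $\phi'$ is bounded by $LR+HR^\beta$ on this interval, so its coefficients are $O(1)$. Hence
$$\phi'(s)=2a_2s+3a_3s^2+O(|s|^{\beta_0}),\qquad\phi(s)=a_2s^2+a_3s^3+O(|s|^{\beta_0+1}), \tag{4}$$
where $|a_3|\lesssim1$, and $a_3=0$ if $p=2$.

**Step 3: $\mathcal M$ is almost convex.** Let $y,y'\in\mathcal M$ with $0<r=\|y'-y\|\le R$. Apply (4) in the direction of $y'-y$. The equations $\phi(r)=\phi'(r)=0$ show that $a_2+a_3r$ and $2a_2+3a_3r$ are $O(r^{\beta_0-1})$. So are $a_2$ and $a_3r$, and therefore $\phi(r/2)=O(r^{\beta_0+1})$. By (3),
$$\operatorname{dist}\big((y+y')/2\big)\le C_1r^{1+\theta}.$$

Choose $r_*\le R$ with $C_1r_*^\theta\le1/4$, and suppose $r\le r_*$. Put $y_0=y'$, and let $y_{k+1}$ be a point of $\mathcal M$ nearest to $(y+y_k)/2$. With $r_k=\|y_k-y\|$ and $w_k=(y_k-y)/r_k$, we get
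$$r_k/4\le r_{k+1}\le3r_k/4,\qquad\|w_{k+1}-w_k\|\le4C_1r_k^\theta .$$
Thus $w_k$ converges to some $w$ with $\|w-w_0\|\le C_2r^\theta$.

Now let $x\in\mathcal U\setminus\mathcal M$, let $y$ be a point of $\mathcal M$ nearest to $x$, and put $v=(x-y)/\operatorname{dist}(x)$. From $\|x-y_k\|\ge\|x-y\|$ we get $\langle v,w_k\rangle\le r_k/(2\operatorname{dist}(x))$. So $\langle v,w\rangle\le0$, and
$$\langle v,y'-y\rangle\le C_2\|y'-y\|^{1+\theta}\qquad(y'\in\mathcal M,\ \|y'-y\|\le r_*). \tag{5}$$

**Step 4: curvature in the direction $v$.** If some $y'\in\mathcal M$ were within $s/2$ of $y+sv$, then $\|y'-y\|\le2s$ and $\langle v,y'-y\rangle\ge s/2$. This contradicts (5) for $s>0$ below a constant. For such $s$, (3) and (4) give
$$2a_2s^2+O(s^{\beta_0+1})=\phi(s)+\phi(-s)\ge(c_0s/2)^q .$$
Since $q<\beta_0+1$, fixing a small constant $s$ yields $a_2\gtrsim1$.

By (4), $\|\nabla F(x)\|\ge\phi'(\operatorname{dist}(x))\gtrsim\operatorname{dist}(x)$ whenever $\operatorname{dist}(x)$ is below a constant. For the remaining $x\in\mathcal U$, (3) and Assumption 1 give $\|\nabla F(x)\|\gtrsim1\gtrsim\operatorname{dist}(x)$. The bound $F(x)-F_\star\le L\operatorname{dist}(x)^2/2$ completes the proof. ∎

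## Appendix C Proof of Theorem 3.1

In each construction $x_0=0$ and $\mathcal M=\{x^\star\}$, and both $\|x^\star\|$ and $F(0)-F_\star$ tend to zero with $\varepsilon$. For small $\varepsilon$, the first two conditions of Assumption 3 therefore hold. Moreover, $\|x\|\le2R$ on $\mathbb B(R)$ and $\|x\|\ge3R/8$ on $\mathcal R$.

The constant $\kappa>0$ depends only on $\alpha,\beta,L,H,R$ and is chosen small enough for Assumption 2. The PŁ constants and barrier heights found below depend only on the same parameters, and they determine $\tau_0$ and $\Delta_0$.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. The cutoff $\chi_\rho(x)=\psi(3/2-\|x\|^2/\rho^2)$ equals $1$ for $\|x\|\le\rho$ and vanishes for $\|x\|\ge3\rho/2$. It satisfies $\|D^k\chi_\rho\|\le C_k\rho^{-k}$.

### C.1 The first term for α > 4/3

Let $k=\bar\alpha/(\bar\alpha-1)$. Either $k=2$ or $k\ge\beta+1$, so the functions
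$$F_\pm(x)=\kappa\big(|x|^k/k\mp a^{k-1}x\big),\qquad x\in\mathbb R,$$
satisfy Assumption 2. Their minimizers are $\pm a$, and $|F_\pm'(x)|\ge\kappa2^{2-k}|x\mp a|^{k-1}$. Integrating this bound gives the barrier.

Convexity gives $F_\pm-F_\star\le|F'_\pm|\,|x\mp a|$. Since $(k-1)(\alpha-1)\le1$, we have $|x\mp a|\le C|F_\pm'|^{\alpha-1}$ on $\mathbb B(R)$. This proves Assumption 1.

Choose $a$ by $\kappa a^k(1-1/k)=2\varepsilon$. The sign of an $\varepsilon$-optimal point then identifies the function, and $g:=\kappa a^{k-1}\asymp\varepsilon^{1/\bar\alpha}$.

Use the oracle $F_\pm'(x)+Z$ with $Z\sim\mathcal N(0,\sigma^2)$. Whatever the batch sizes, the transcript is determined by the internal randomness and the $n$ numbers $Z_t\mp g$. The two laws therefore have Kullback–Leibler divergence at most $2ng^2/\sigma^2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $n\ge\frac{\sigma^2}{2g^2}\log\frac1{4\delta}$.

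### C.2 The first term for α ≤ 4/3

For a unit vector $u$ and $\zeta\in(0,1]$, write $s=\langle u,x\rangle$ and
$$f(x)=\tfrac14\|x\|^4-\tfrac13s^3-\zeta s .$$

**Lemma 1.** *The function $f$ has a unique minimizer, of norm at most $2$. With $f_\star=\min f$ and an absolute constant $C$:*

- *(a) if $\|x\|\le1/2$, then $f-f_\star\le C$ and $\|\nabla f\|\ge\zeta/2$;*
- *(b) if $\|x\|\ge1/2$, then $f-f_\star\le C\|\nabla f\|^{4/3}$;*
- *(c) if $|s|\le1/2$, then $f-f_\star\ge1/24$.*

*Proof.* We have $\nabla f=\|x\|^2x-(s^2+\zeta)u$. For every $\zeta\in[0,1]$, the only nonzero critical point is $s_\star u$, where $s_\star^2(s_\star-1)=\zeta$ and $s_\star\in[1,2]$. It is the global minimizer. The Hessian there has eigenvalues $3s_\star^2-2s_\star\ge1$ and $s_\star^2\ge1$.

(a) The first bound is immediate. Put $t=\|x-su\|$. The component of $\nabla f$ orthogonal to $u$ has norm $\|x\|^2t$, and $\partial_uf=\|x\|^2s-s^2-\zeta$. If $s\le t$, then $\|x\|^2t-\partial_uf\ge\zeta$. If $s>t$, then $\|x\|^2s\le2s^3\le s^2$, so $-\partial_uf\ge\zeta$.

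(b) By rotational symmetry we may take $d=2$. The ratio $(f-f_\star)/\|\nabla f\|^{4/3}$ is continuous in $(\zeta,x)$ for $\zeta\in[0,1]$, $\|x\|\ge1/2$ and $x\ne s_\star u$. Uniformly in $\zeta$, it tends to $0$ as $x\to s_\star u$ and to $1/4$ as $\|x\|\to\infty$. It is therefore bounded.

(c) Here $f\ge-1/24-\zeta/2$, while $f_\star\le f(u)=-1/12-\zeta$. ∎

**The objective.** Choose $a\le1$ by $\kappa a^4=48\varepsilon$. Put $\zeta=a^{4/\alpha-3}$, which is at most $1$ because $\alpha\le4/3$, and put $g=\kappa a^{4/\alpha}$. Define
$$F(x)=\tfrac\kappa4\|x\|^4-\chi_{2R}(x)P(s),\qquad P(s)=\tfrac{\kappa a}3s^3+gs .$$
For $\|x\|\le2R$ this is the polynomial $\kappa a^4f(x/a)$. Its derivatives on that ball are $O(\kappa)$, which gives Assumption 2. For small $\varepsilon$ we have $F-F_\star\ge\kappa\|x\|^4/8$ on $\mathcal R$, which gives the barrier.

If $\|x\|\le a/2$, Lemma 1(a) gives $F-F_\star\le C\kappa a^4$ and $\|\nabla F\|^\alpha\ge(\kappa/2)^\alpha a^4$. Elsewhere on $\mathbb B(R)$, Lemma 1(b) gives
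$$F-F_\star\le C\kappa^{-1/3}\|\nabla F\|^{4/3}\le C\kappa^{-1/3}(LR)^{4/3-\alpha}\|\nabla F\|^\alpha .$$
So Assumption 1 holds.

**The oracle.** Since $P''(0)=0$, we can choose $s_0\in(0,a/2]$ with $|P'|\le2g$ and $|P''|\le g$ on $[-s_0,s_0]$. Let $\bar s$ be the projection of $s$ onto this interval, and set
$$\Xi(x)=\chi_{2R}(x)P'(\bar s)u+P(\bar s)\nabla\chi_{2R}(x),\qquad\mathbf g(x,Z)=\nabla F(x)+(1-Z/\pi)\,\Xi(x),$$
where $Z\sim\mathrm{Bernoulli}(\pi)$. The field $\Xi$ is bounded by $Cg$ and is $Cg$-Lipschitz. It is thus $\nu$-Hölder with constant $O(g)$, and (2) holds with some $\pi\asymp g^2$. For small $\varepsilon$ we have $\pi\le1/2$.

When $Z=0$, the answer is exactly $\kappa\|x\|^2x$ at every point with $|s|\le s_0$ or $\|x\|\ge3R$.

**The bound.** Draw $u$ uniformly from the sphere. Simulate the algorithm with the answers $\kappa\|x\|^2x$, so that its queries and output are independent of $u$. Each of these points with norm at most $3R$ has $|s|>s_0$ with probability at most $9R^2/(ds_0^2)$. For large $d$, with probability at least $1/2$ none of them does.

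Independently, the first $n$ seeds all vanish with probability $(1-\pi)^n\ge e^{-2\pi n}$. On both events the true run equals the simulation. By Lemma 1(c), its output then lies outside $\mathcal U$ or has gap at least $2\varepsilon$. Averaging over $u$ gives $\delta\ge\frac12e^{-2\pi n}$, so $n\gtrsim\varepsilon^{-2/\alpha}\log(1/\delta)$.

### C.3 The second term

We may assume $2\nu+(\alpha-1)\beta<1$, since otherwise the first term dominates.

Let $\Phi(t)=\int_{-\infty}^t\psi(3/2-|s|)\,ds$. Then $0\le\Phi\le3$, $\Phi'=1$ on $[-1,1]$, and $\Phi$ is concave on $[0,\infty)$. For orthonormal $u_1,\dots,u_T$, write $y_i=\langle u_i,x\rangle$ and $y_0=1$. With $\rho=A\sqrt T$, define
$$\varphi_i(x)=\chi_\rho(x)\psi(y_{i-1})\Phi(y_i),\qquad f(x)=\tfrac12\|x\|^2-\sum_{i=1}^T\varphi_i(x).$$

**Lemma 2.** *For a large absolute constant $A$, the unique minimizer of $f$ is $\sum_iu_i$, and:*

- *(a) $\|D^kf\|\le C_k$ for $k\ge2$, independently of $T$ and $d$;*
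- *(b) if $\|x\|\le\rho$, then $f-f_\star\le\rho^2\min\{1,4\|\nabla f\|^2\}$;*
- *(c) if $\|x\|\ge\rho$, then $\|x\|^2/4\le f-f_\star\le2\langle\nabla f,x\rangle$;*
- *(d) if $y_i\le1/8$ for all $i>T/2$, then $f-f_\star\ge T/8$.*

*Proof.* The sum $\sum_i\psi(y_{i-1})\Phi(y_i)$ lies in $[0,3T]$. Each coordinate occurs in at most two of its terms. So its gradient is $O(\sqrt T)$, and by Cauchy–Schwarz its higher derivatives are $O(1)$. Leibniz's rule gives (a). It also gives $\|\sum_i\nabla\varphi_i\|\le C_3\sqrt T$ with $C_3$ independent of $A\ge1$. Take $A=\max\{4,2C_3\}$. Then $3T\le\rho^2/4$, and $\langle\nabla f,x\rangle\ge\|x\|^2/2$ for $\|x\|\ge\rho$.

Let $\|x\|\le\rho$. If some $y_i\le1/2$, the first such index satisfies
$$\partial_{u_i}f\le y_i-\Phi'(y_i)\le-1/2 .$$
On the convex part of the ball where all $y_i>1/2$, we have $f=\frac12\|x\|^2-\sum_i\Phi(y_i)$. This is $1$-strongly convex, with critical point $\sum_iu_i$. That point is thus the only critical point of the coercive function $f$, and $f-f_\star\le\frac12\|\nabla f\|^2$ on this part.

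Moreover $f_\star=T\mu$, where $\mu=\frac12-\Phi(1)\in[-3,-\frac32]$. Hence $|f-f_\star-\frac12\|x\|^2|\le3T$ everywhere, and (b) and (c) follow.

For (d), the function $t^2/2-\Phi(t)$ has minimum $\mu$ and is at least $\mu+1/4$ for $t\le1/8$. With $k=\lfloor T/2\rfloor+1$, the terms $\varphi_i$ with $i>k$ vanish. Therefore $f\ge k\mu+1/4$, and $f-f_\star\ge(T-k+1)/4\ge T/8$. ∎

**The objective.** Set $g=\varepsilon^{1/\alpha}$, $h=(g/\kappa)^{1/\beta}$, $T=\lceil16\varepsilon/(gh)\rceil$ and $\varrho=h\rho$. Since $(\alpha-1)\beta<1$, we have $T\to\infty$ as $\varepsilon\to0$. So for small $\varepsilon$,
$$16\varepsilon\le ghT\le17\varepsilon,\qquad\varrho^2\le17A^2h\to0 .$$
Define
$$F(x)=gh\,f(x/h)+W(x),\qquad W(x)=\kappa\,\psi\big(\|x\|^2/(4\varrho^2)\big)\|x\|^{\beta+1}.$$
Then $W=0$ for $\|x\|\le\varrho$, $W=\kappa\|x\|^{\beta+1}$ for $\|x\|\ge2\varrho$, and $\langle\nabla W,x\rangle\ge W\ge0$. In particular $F-F_\star\ge\kappa(3R/8)^{\beta+1}$ on $\mathcal R$.

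For $k\ge2$, the $k$-th derivatives of the two summands of $F$ are bounded by $C_k\kappa h^{\beta+1-k}$ and $C_k\kappa\|x\|^{\beta+1-k}$, respectively. The case $k=2$ gives the Lipschitz bound in Assumption 2, and also the Hölder bound when $p=1$. For $p\ge2$, use $k=p+1$ when $\|x-y\|\le h$ (for $W$, when $\|x-y\|\le\|x\|/2$), and use $k=p$ otherwise.

We next check Assumption 1. For $\|x\|\le\varrho$, Lemma 2(b) gives
$$F-F_\star\le gh\rho^2(2\|\nabla F\|/g)^\alpha\le68A^2\|\nabla F\|^\alpha .$$
For $\|x\|\ge\varrho$, Lemma 2(c) gives $F-F_\star\le2\|x\|\|\nabla F\|$, so
$$\frac{F-F_\star}{\|\nabla F\|^\alpha}\le(2\|x\|)^\alpha(F-F_\star)^{1-\alpha}.$$
If $\varrho\le\|x\|\le2\varrho$, then $F-F_\star\ge\varepsilon$ and $\|x\|\le34A\varepsilon/g$, so the ratio is at most $(68A)^\alpha$. If $2\varrho\le\|x\|\le2R$, then $F-F_\star\ge W$ bounds it by $4\kappa^{1-\alpha}(2R)^{1-(\alpha-1)\beta}$.

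**The oracle.** Let $\Theta_i=1-\psi(2\max_{j\ge i}y_j)$ and $\Xi=\sum_i\Theta_i\nabla\varphi_i$. The $i$-th term is nonzero only if $y_{i-1}>1/4$ and $\max_{j\ge i}y_j<1/4$. At most one term is therefore nonzero at any point. Each term is bounded and Lipschitz with absolute constants, so the same holds for $\Xi$. Put
$$\mathbf g(x,Z)=\nabla F(x)+g(1-Z/\pi)\,\Xi(x/h),\qquad Z\sim\mathrm{Bernoulli}(\pi).$$
The two second moments in (2) are $O(g^2/\pi)$ and $O\big((g^2/\pi)(\|x-y\|/h)^{2\nu}\big)$. Hence (2) holds with some $\pi\asymp g^2h^{-2\nu}$, which tends to zero with $\varepsilon$.

The answer depends on the $u_i$ only through $\sum_i(1-\Theta_i+Z\Theta_i/\pi)\nabla\varphi_i$, evaluated at $x/h$. Call $x$ *$k$-blind* if $\|x/h\|\ge2\rho$, or if $\langle u_i,x/h\rangle\le1/8$ for all $i>k$. In the first case the sum vanishes. In the second case:

- the terms with $i>k+1$ vanish;
- term $k+1$ has coefficient $Z/\pi$;
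- the earlier terms depend only on $u_1,\dots,u_k$.

So the answer at a $k$-blind point is unchanged if every $u_i$ with $i>k+Z$ is replaced by zero.

**The bound.** Draw the frame $(u_i)$ uniformly, and let $k_t=Z_1+\dots+Z_t$. Simulate the algorithm, answering round $t$ with $u_i$ replaced by zero for $i>k_t$.

Condition on the seeds and the internal randomness. The simulated queries of round $t$ depend only on $u_1,\dots,u_{k_{t-1}}$. Given these, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. By Chebyshev's inequality, a query fails to be $k_{t-1}$-blind with probability at most $256\rho^2T/(d-T)$. The same bound holds for the output, with $k_n$ in place of $k_{t-1}$. For large $d$, with probability at least $7/8$ all these points are blind, and by induction the true run equals the simulation.

If $n\le T/(16\pi)$, Markov's inequality gives $k_n\le T/2$ with probability at least $7/8$. By Lemma 2(c) and (d), the gap is then at least $ghT/8\ge2\varepsilon$ with probability at least $3/4$. Therefore
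$$N(\varepsilon,\delta)>\frac T{16\pi}\asymp\varepsilon g^{-3}h^{2\nu-1}\asymp\varepsilon^{-\gamma}.\qquad∎$$

## Appendix D Proof of Theorem 3.2

We use the oracle only through unbiasedness and the following bounds on $\mathbb B(R)$:
$$\mathbb E\|\mathbf g(x,Z)\|^2\le B,\qquad\mathbb E\|\mathbf g(x,Z)-\mathbf g(y,Z)\|^2\le\omega(\|x-y\|)^2.$$
For $\nu=0$ and $\tilde L=2\sigma$, the second bound also holds with independent seeds, which justifies Remark 1.

### D.1 Error and cost of the estimator

**Lemma 3.** *Let $X_1,\dots,X_n$ be adapted random vectors with $\mathbb E[\|X_a\|^2\mid\mathcal F_{a-1}]\le V_a$, where the $V_a$ are deterministic with sum $V$. Then $S=\sum_a(\operatorname{clip}_\lambda X_a-\mathbb E[X_a\mid\mathcal F_{a-1}])$ satisfies*
$$\mathbb E\,e^{\|S\|/(2\lambda)}\le2e^{V/(2\lambda^2)}.$$

*Proof.* We follow the argument of Pinelis [18]. Put
$$z_a=\big(\operatorname{clip}_\lambda X_a-\mathbb E[\operatorname{clip}_\lambda X_a\mid\mathcal F_{a-1}]\big)/(2\lambda).$$
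These are martingale differences with $\|z_a\|\le1$ and conditional second moment at most $V_a/(4\lambda^2)$. The Hessian of $\cosh\|x\|$ is at most $\cosh\|x\|\cdot I$. So for $\|z\|\le1$,
$$\cosh\|x+z\|\le\big(1+\tfrac e2\|z\|^2\big)\cosh\|x\|+\langle\nabla\cosh\|x\|,z\rangle .$$
Iterating gives $\mathbb E\cosh\|\sum_az_a\|\le\exp(eV/(8\lambda^2))$. Since $\|X-\operatorname{clip}_\lambda X\|\le\|X\|^2/(4\lambda)$, the total clipping bias is at most $V/(4\lambda)$. Finally, $e^t\le2\cosh t$ and $(e+1)/8\le1/2$. ∎

Let $I_t$ be the indicator that all iterates up to and including $x_t$, over all epochs so far, lie in $\mathcal U$. Put $e_t=I_t\|v_t-\nabla F(x_t)\|$.

**Lemma 4.** *Consider $m$ consecutive epochs with the same $\lambda$ and $\ell$, and let $\bar e$ be the average of $e_t$ over their steps. Conditionally on the past,*
$$\mathbb P(\bar e>8\lambda)\le e^{-m},\qquad\mathbb E(\bar e-8\lambda)_+\le2\lambda e^{-m}.$$

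*Proof.* Fix a step $t$ of one epoch and unroll $v_t$. It consists of rule 1, at most one use of rule 2 for each $j$, and fewer than $b$ uses of rule 3. This list is deterministic.

Multiply the argument of each clip by the indicator of the step at which it is formed. That indicator is known before the seed is drawn, and it equals one when $I_t=1$. When it equals one, the points queried lie in $\mathbb B(3R/4)$. The conditional second moments of the arguments therefore sum to at most
$$\frac B{n_*}+\sum_{j<J}\frac{\omega(2^jr)^2}{n_j}+b\Big(\frac{A_p\omega(r)}b\Big)^2\le3\lambda^2 .$$

Before clipping, rules 1 and 2 are unbiased for the gradient and the gradient difference. The conditional mean in rule 3 would equal the gradient increment exactly if the gradient were a polynomial of degree at most $p$ along the line. By (1), it differs from that increment by at most
$$H(r/b)^\beta+A_pHr^\beta/b\le\lambda/b .$$
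Thus $e_t\le\|S\|+\lambda$, with $S$ as in Lemma 3 and $V=3\lambda^2$. Given the start of the epoch, $\mathbb E\exp(e_t/(2\lambda))\le2e^2\le e^3$.

Jensen's inequality within each epoch, and conditioning across epochs, give $\mathbb E\exp(m\bar e/(2\lambda))\le e^{3m}$. The claims follow from Markov's inequality and from $x_+\le e^x$. ∎

Define
$$\Gamma(\lambda)=\begin{cases}\lambda^{-(1-2\nu)/\beta},&\nu<1/2,\\ \log^2(2+1/\lambda),&\nu=1/2,\\ 1,&\nu>1/2.\end{cases}$$

**Lemma 5.** *If $\lambda\lesssim1$ and $\ell\lesssim1$, an epoch uses $O\big(\lambda^{-2}(1+\ell\,\Gamma(\lambda))\big)$ queries.*

*Proof.* Rule 2 is used $2^{J-1-j}$ times with index $j$. The cost is therefore at most
$$n_*+\sum_{j<J}2^{J-j}n_j+(p+1)2^Jb\lesssim\lambda^{-2}(1+2^JQ^2)+2^J .$$
Here $h\asymp\lambda^{1/\beta}$ and $2^J\le1+2\ell/h\lesssim\lambda^{-1}$. Moreover,
$$2^{J/2}Q=\sum_{i=0}^J2^{i/2}\omega(2^{-i}\ell)\le\tilde L\ell^\nu\sum_{i=0}^J2^{i(1/2-\nu)}+4L\ell .$$
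The square of this bound is $O(1+\ell h^{2\nu-1})$, $O(1+\ell(J+1)^2)$ and $O(1)$ in the three cases. ∎

### D.2 Stability and convergence

We have $b\ge\max\{1,(Lr/\lambda)^2\}\ge Lr/\lambda$, so $L\eta\le\lambda$. Also $\eta\le R/4$. If $I_t=1$, the step stays in $\mathbb B(3R/4)$, and smoothness gives
$$F(x_{t+1})-F(x_t)\le-\eta\|v_t\|+\eta(e_t+\lambda/2)\le-\eta\|\nabla F(x_t)\|+\eta(2e_t+\lambda/2). \tag{6}$$
If in addition $F(x_{t+1})-F_\star<2\Delta$, then $x_{t+1}\in\mathcal U$ by Assumption 3.

Stage $k$ has total length $P_k$. Let $\bar e_k$ be its average error, and put $Y_k=2P_k(\bar e_k-8\lambda_k)_+$. The terms $\eta(2e_t+\lambda_k/2)$ of the stage sum to at most $D_k/4+Y_k$. By Lemma 4,
$$\mathbb P(Y_k>0)\le e^{-m_k},\qquad\mathbb EY_k\le D_ke^{-m_k}/20 .$$

Let $G_k$ be the gap at the start of stage $k$. Suppose the iterates remain in $\mathcal U$ through that stage. If one of its iterates has gap at most $D_k/4$, then (6) gives $G_{k+1}\le D_k/2+Y_k$. Otherwise, the $(\bar\alpha,\bar\tau)$-PŁ inequality gives $\|\nabla F(x_t)\|\ge100\lambda_k$ throughout, and so $G_{k+1}\le G_k-D_k+Y_k$. In both cases,
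$$(G_{k+1}-D_{k+1})_+\le(G_k-D_k)_++Y_k. \tag{7}$$

With probability at least $1-\sum_ke^{-m_k}\ge1-\delta$, all $Y_k$ vanish. On this event, argue by induction. If $G_k\le D_k$, then (6) keeps each successive gap of stage $k$ at most $5D_k/4<2\Delta$. Each successive iterate thus lies in $\mathcal U$, and (7) gives $G_{k+1}\le D_{k+1}$. Since $D_K\le\varepsilon/2$, the first claim follows.

On $\mathcal E$, inequality (7) gives $G_K\le D_K+\sum_kY_k$. Also
$$\sum_k\mathbb EY_k\le\frac{\delta D_K}{20}\sum_{i\ge1}(2/e)^i\le\frac{D_K}2 .$$
As $\mathbb P(\mathcal E)\ge1/2$, we obtain $\mathbb E[G_K\mid\mathcal E]\le2D_K\le\varepsilon$.

Finally, $\lambda_k\asymp D_k^{1/\bar\alpha}$ and $P_k\asymp D_k^{1-1/\bar\alpha}\lesssim1$. Lemma 5 and geometric summation bound the cost by a constant times
$$\sum_k\lambda_k^{-2}\big(m_k+P_k\Gamma(\lambda_k)\big)\lesssim\varepsilon^{-2/\bar\alpha}\log(1/\delta)+\varepsilon^{1-3/\bar\alpha}\,\Gamma(\varepsilon^{1/\bar\alpha}).$$
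For $\nu\ne1/2$, the last term is $\varepsilon^{-\gamma}$. For $\nu=1/2$ it is $O(\varepsilon^{-\gamma}\log^2(1/\varepsilon))$, which the first term absorbs when $\alpha>1$. ∎

## Appendix E Proof of Theorem 4.1

**The algorithm.** Put $\Lambda=\lceil\log(4/\delta)\rceil$ and $K=\lfloor\log_4n\rfloor$. For $0\le k\le K$, let
$$\lambda_k=2^{-k},\qquad m_k=\Lambda+2(K+1-k),\qquad P_k=\min\{m_k/\Gamma(\lambda_k),\ \Delta/20\}.$$
A *pass* at level $k$ consists of $m_k$ consecutive epochs of accuracy $\lambda_k$ and length $P_k/m_k$. It is *steep* if the average of $\|v_t\|$ is at least $10\lambda_k$, and *flat* otherwise.

Start at level $0$. Repeat the level after a steep pass, and move up one level after a flat pass. Stop before any pass that would bring the total cost above $n/2$. A pass costs at least $m_k4^k$, so level $K$ is never completed.

Then draw $\Lambda$ candidates independently and uniformly from the points $x_t$ at which the last flat pass took a step. If there is no flat pass, return $x_0$. Estimate the gradient at each candidate by rule 1, with $n'=\lfloor n/(2\Lambda)\rfloor$ samples and clipping level $\sqrt{B/(n'\Lambda)}$. Return the candidate whose estimate has the smallest norm.

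**Stability.** Level $k$ has at most $4^{K+1-k}$ passes. By Lemma 4, every pass has $\bar e\le8\lambda_k$, except with probability at most
$$e^{-\Lambda}\sum_{i\ge1}(4/e^2)^i\le\delta/2 .$$
We work on this event.

By (6), during a pass $F$ rises by at most $8.5\lambda_kP_k$ above its starting value. A completed steep pass lowers $F$ by at least $\lambda_kP_k$. Each level has at most one flat pass. By induction over the steps, the gap never exceeds $\Delta+8.5\sum_k\lambda_kP_k<2\Delta$, and all iterates lie in $\mathcal U$.

**Cost.** In a flat pass, the average of $\|\nabla F(x_t)\|$ is at most $18\lambda_k$. The pass therefore ends with gap at most $\bar\tau(18\lambda_k)^{\bar\alpha}+8.5\lambda_kP_k$. Since $P_{k-1}\lesssim P_k$, level $k$ begins with gap $O(\lambda_k^{\bar\alpha}+\lambda_kP_k)$. This also holds for $k=0$.

Level $k$ thus needs $O(1+\lambda_k^{\bar\alpha-1}/P_k)$ passes, each of cost $O(m_k4^k)$ by Lemma 5. Its total cost is
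$$O\big(4^k(m_k+\lambda_k^{\bar\alpha-1}\Gamma(\lambda_k))\big).$$

Let $k_*$ be the least $k\ge0$ with $\bar\tau(60\cdot2^{-k})^{\bar\alpha}\le\varepsilon$. Then $4^{k_*}\lesssim\varepsilon^{-2/\bar\alpha}$, and $k_*<K$ if the constant in the theorem is large. Completing levels $0,\dots,k_*$ costs
$$O\Big(4^{k_*}\big(\Lambda+\log(n/4^{k_*})\big)+\varepsilon^{1-3/\bar\alpha}\,\Gamma(\varepsilon^{1/\bar\alpha})\Big).$$
For a large enough constant this is at most $n/2$. The last flat pass therefore has level at least $k_*$.

**Selection.** By Markov's inequality, at least two thirds of the points of that pass have gradient norm at most $54\lambda_{k_*}$. Some candidate has this property, except with probability $3^{-\Lambda}\le\delta/4$.

By Lemma 3, all $\Lambda$ estimates have error at most $6\sqrt{B\Lambda/n'}$, except with probability $2\Lambda e^{-5\Lambda/2}\le\delta/4$. The assumed budget makes this error at most $3\lambda_{k_*}$. The returned point then satisfies $\|\nabla F(\hat x)\|\le60\lambda_{k_*}$, and so $F(\hat x)-F_\star\le\varepsilon$. The failure probabilities sum to at most $\delta$. ∎
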